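# Minimax Regret of the Adaptive LQG Regulator with Coprime Factors Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax regret of online Linear Quadratic Gaussian (**LQG**) control for partially observed, possibly unstable plants of unrestricted order. The plant is driven by white Gaussian input and sensor noise of known covariance. Its normalized coprime factors lie in a sufficiently small ball around those of an arbitrary strictly proper rational model, in a norm that prescribes polynomial or geometric decay of the coefficients. The regret is decided by the number of inputs and by the zeros of one stable transfer function, the *LQG characteristic* of the model. With one input and a minimum phase characteristic of unit delay, no exploration is needed. The regret then has order $\log^2T$ under geometric decay and $T^{1/(2s+1)}$ under Sobolev decay of order $s>1$. Under geometric decay, mildly non-minimum phase zeros produce an explicit exponent between $0$ and $1/2$, for which the bounds meet as the ball shrinks. In every remaining case the regret has order exactly $\sqrt T$.

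## 1 Introduction

Zhang et al. (2021) proposed to learn LQG controllers under additive uncertainty on the coprime factors of the plant. This description allows unstable plants and imposes no bound on the McMillan degree. Their procedure is offline, and they leave the online problem under such uncertainty for future work.

In the online problem, data are collected while the controller tries to be optimal. The central question is whether an optimally regulated loop reveals enough about the plant, or whether it must be excited at a cost. The present paper answers this question around every strictly proper rational model.

### 1.1 The Online Linear Quadratic Gaussian Problem

The plant has $m$ inputs and $p$ outputs and obeys
$$y=G(u+w)+\nu, \tag{1}$$
where $G$ is strictly proper and $w,\nu$ are independent standard white Gaussian noises. A *policy* selects $u_t$ from $y_0,\dots,y_t$ and from independent randomness. If $J_*$ is the optimal average cost for the known plant, the regret is
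$$\mathrm{Reg}_T=\mathbb E\sum_{t=0}^{T-1}\big(|y_t|^2+|u_t|^2\big)-TJ_* .$$

### 1.2 The Main Technical Ingredient

Let $(\mathsf A,\mathsf B,\mathsf C)$ be a minimal realization of the model. Let $\mathsf X,\mathsf Y$ be the stabilizing solutions of its control and filtering Riccati equations, and let $\mathsf K$ be the optimal state feedback. Up to constant invertible factors, the LQG characteristic (Fuhrmann and Ober, 1993) is
$$\tau=\mathsf C(I+\mathsf Y\mathsf X)(zI-\mathsf A-\mathsf B\mathsf K)^{-1}\mathsf B .$$

Suppose the LQG controller of the model acts on a plant with dual Youla parameter $R$. To first order, the spectrum of the unexcited loop reveals $R\tau^*+\tau R^*$. Recovering a strictly causal $R$ from this expression is a Riemann–Hilbert problem, governed by the zeros of $\tau$.

Whatever remains unknown about $R$ affects the optimal controller through a Hankel operator of finite Hilbert–Schmidt norm. For this reason, infinitely many unknown parameters never raise the regret above order $\sqrt T$.

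### 1.3 Contributions

Theorem 4.2 gives the following minimax regret over small coprime factor balls with coefficient weights $(1+k)^s\rho^k$, where $s>1$ and $\rho\ge1$. The zeros in the table are those of $z\tau(z)$, including $z=\infty$, and $z_*$ is their largest modulus.

| Nominal model | $\rho=1$ | $\rho>1$ |
|---|---|---|
| $m=1$, no zero in $\lvert z\rvert\ge1$ | $T^{1/(2s+1)}$ | $\log^2T$ |
| $m=1$, $1<z_*<\sqrt\rho$, no zero whose reciprocal is a zero | does not occur | exponent $\log z_*/\log\rho$ |
| all other models | $\sqrt T$ | $\sqrt T$ |

The first and last rows are exact up to constants. The exponent in the middle row is exact in the limit of small radius. The first two rows are attained by certainty equivalence without injected noise.

Earlier upper bounds under partial observation have order $\sqrt T$ up to logarithms (Simchowitz et al., 2020), or are polylogarithmic when the closed loop is assumed persistently exciting (Lale et al., 2020). The classifications of Liu (2026a,b) concern finitely parameterized families. Here the family is infinite dimensional, no excitation condition is assumed, and the criterion is computed from two Riccati equations.

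The rates below $\sqrt T$ rely on the noise model (1), in which the disturbance passes through the plant. The admissible radius and the constants depend on the model. No claim is made about computation time.

Section 2 contains the setup, Section 3 the adaptive controller and Section 4 the main theorem. Closed loop identification is treated in Section 5, and Section 6 concludes. Related work and proofs are in the Appendix.

## 2 General Setup and Technical Preliminaries

Transfer functions are written in the delay $\lambda=z^{-1}$ as $X=\sum_{k\in\mathbb Z}X_k\lambda^k$, with real coefficients. They are *causal* if $X_k=0$ for $k<0$, and *strictly causal* if also $X_0=0$.

| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean or Frobenius norm |
| $X^*$ | $\sum_kX_k^\top\lambda^{-k}$ |
| $P_+X$ | $\sum_{k\ge0}X_k\lambda^k$ |
| $\lVert X\rVert_1,\ \lVert X\rVert_2$ | $\sum_k\lvert X_k\rvert$ and $(\sum_k\lvert X_k\rvert^2)^{1/2}$ |
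| $\omega_k$ | $(1+\lvert k\rvert)^s\rho^{\lvert k\rvert}$, for fixed $s>1$, $\rho\ge1$ |
| $\lVert X\rVert_\omega$ | $(\sum_k\omega_k^2\lvert X_k\rvert^2)^{1/2}$ |
| $\lVert x\rVert_{\mathcal I}^2$ | energy of the signal $x$ on the time interval $\mathcal I$ |
| $\mathtt{md}$ | superscript for the nominal model |

### 2.1 Standard Unity Feedback

A plant $G=\tilde M^{-1}\tilde N$ is identified with its normalized left coprime factors $F=[\tilde M\ \ \tilde N]$:
$$F\text{ causal},\qquad FF^*=I,\qquad F_0=[\tilde M_0\ \ 0], \tag{2}$$
where $\tilde M_0$ is lower triangular with positive diagonal. The last convention fixes the free orthogonal factor.

Put $\xi=(y;-u)$. Equation (1) becomes
$$F\xi=e, \tag{3}$$
and $e=\tilde M\nu+\tilde Nw$ is standard white noise by (2). Throughout, the system is (3) with $\xi_t=0$ for $t<0$ and with $e_0,e_1,\dots$ independent $\mathcal N(0,I)$. This is the usual innovations model, with the Kalman filter started in steady state.

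### 2.2 The Youla Parameterization and the LQG Characteristic

**Definition 2.1.** An *LQG factorization* of $F$ is a pair of causal matrices with summable coefficients,
$$\Xi=[\Gamma\ \ E],\qquad \Xi^{-1}=\begin{bmatrix}F\\L\end{bmatrix},$$
such that $\Xi_0$ is lower triangular with positive diagonal, $E^*E=I$, and $\tau=\Gamma^*E$ is strictly causal. The $p\times m$ function $\tau$ is the *LQG characteristic*.

For a rational plant, take a doubly coprime factorization with normalized plant factors and replace $\Gamma$ by $\Gamma-EP_+(E^*\Gamma)$. Since $F^*F+EE^*=I$,
$$\Gamma=F^*+E\tau^*,\qquad L=E^*-\tau^*F,\qquad \Xi^*\Xi=W(\tau):=\begin{bmatrix}I+\tau\tau^*&\tau\\ \tau^*&I\end{bmatrix}. \tag{4}$$
The controller with Youla parameter $Q$ gives $\xi=(\Gamma+EQ)e$, at average cost $\|\Gamma\|_2^2+\|Q\|_2^2$. Thus $J_*=\|\Gamma\|_2^2$, and the LQG controller is the relation $L\xi=0$.

**Proposition 2.2.** *The LQG factorization is unique. For a rational plant, up to constant orthogonal factors on both sides,*
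$$\tau=(I+\mathsf C\mathsf Y\mathsf C^\top)^{-1/2}\,\mathsf C(I+\mathsf Y\mathsf X)(zI-\mathsf A-\mathsf B\mathsf K)^{-1}\mathsf B\,(I+\mathsf B^\top\mathsf X\mathsf B)^{-1/2}.$$

### 2.3 Dual Youla Parameterization

Let $F^\circ$ be a model whose LQG controller stabilizes $F$. Define
$$H=(F\Gamma^\circ)^{-1},\qquad R=-HFE^\circ,\qquad \hat E=E^\circ+\Gamma^\circ R,\qquad S=HH^*. \tag{5}$$
The dual Youla parameter $R$ is strictly causal, and $H_0$ is lower triangular. Direct multiplication gives
$$\begin{bmatrix}F\\L^\circ\end{bmatrix}^{-1}=[\Gamma^\circ H\ \ \hat E],\qquad HF=F^\circ-RL^\circ. \tag{6}$$
Under the control law $L^\circ\xi=r$, the measured residual $x=F^\circ\xi$ equals $He+Rr$. Hence $S$ is its spectrum when $r=0$. From $FF^*=I$, (4) and (6),
$$S=I+R\tau^{\circ*}+\tau^\circ R^*+R(I+\tau^{\circ*}\tau^\circ)R^*. \tag{7}$$

## 3 Adaptive Controller Synthesis

**Assumption 1.** The nominal model is rational and strictly proper. The matrix $\Xi^{\mathtt{md}}$ and its inverse have no poles in $|\lambda|\le\rho$.

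The pole condition always holds for $\rho=1$ and for $\rho$ close to $1$.

**Definition 3.1 (Model Uncertainty Set).**
$$\mathcal G_\gamma=\{F\text{ as in (2)}:\ \|F-F^{\mathtt{md}}\|_\omega\le\gamma\},\qquad \mathcal R_T(\gamma)=\inf_{\text{policies}}\ \sup_{F\in\mathcal G_\gamma}\mathrm{Reg}_T(F).$$

Members of $\mathcal G_\gamma$ may have infinite order. From now on Assumption 1 holds and $\gamma\le\gamma_0$, with $\gamma_0$ sufficiently small. Unless stated otherwise, $\gamma_0$ and the positive constants $c,C$ depend only on the nominal model, $s$ and $\rho$.

**Lemma 3.2.** *Each $F\in\mathcal G_\gamma$ has an LQG factorization, and $\Xi,\Xi^{-1},\tau$ are within $C\gamma$ of their nominal values in $\|\cdot\|_\omega$. Conversely, each strictly causal $\tau$ with $\|\tau-\tau^{\mathtt{md}}\|_\omega\le c\gamma$ is the characteristic of a plant in $\mathcal G_\gamma$.*

In particular, (5) is defined for all $F,F^\circ\in\mathcal G_\gamma$, and $\|H-I\|_\omega+\|R\|_\omega\le C\gamma$.

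**Proposition 3.3.** *For any policy and any $F\in\mathcal G_\gamma$, the quantity $Z_T(F)=\mathbb E\|L\xi\|^2_{[0,T)}$ satisfies*
$$cZ_T(F)-C\le\mathrm{Reg}_T(F)\le Z_T(F).$$

The next result specifies what must be learned about the plant.

**Proposition 3.4.** *Let $F,F',F^\circ\in\mathcal G_\gamma$ and $\Omega^\circ=\Gamma^{\circ*}\Gamma^\circ$. Define $R,S$ and $R',S'$ by (5). Then*
$$\|\Gamma-\Gamma'\|_2\le C\Big(\|S-S'\|_2+\big\|P_+\big((R-R')^*\Omega^\circ\big)\big\|_2\Big)+C\gamma\|\Gamma-\Gamma^\circ\|_2 .$$

Let $d(N)$ be the least positive integer $d$ with $d\omega_d^2\ge N$. It has order $N^{1/(2s+1)}$ if $\rho=1$, and $1+\log N$ if $\rho>1$.

**Algorithm 1.** Start from $F^\circ=F^{\mathtt{md}}$. For $N=1,2,4,\dots$, set $\mathcal I=[N-1,2N-1)$ and $d=d(N)$, and perform these steps.

1. For $t\in\mathcal I$, choose $u_t$ so that $(L^\circ\xi)_t=r_t$, with independent $r_t\sim\mathcal N(0,\sigma^2I)$. The *greedy* version uses $\sigma=0$. The *dithered* version uses $\sigma^2=N^{-1/2}$.
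2. With $x=F^\circ\xi$ and sums over $t,t-k\in\mathcal I$, compute
$$\hat S_k=\frac1N\sum x_tx_{t-k}^\top\quad(|k|\le d),\qquad \hat R_k=\frac1{\sigma^2N}\sum x_tr_{t-k}^\top\quad(1\le k\le d).$$
All other coefficients are zero.
3. Take as the next model a measurable choice of $F'\in\mathcal G_\gamma$ that minimizes, to within $1/N$,
$$\|S'-\hat S\|_2+\big\|P_+\big((R'-\hat R)^*\Omega^\circ\big)\big\|_2 .$$

The greedy version omits $\hat R$ and the second term of the objective. Step 1 is well posed because the last $m\times m$ block of $L_0^\circ$ is invertible.

## 4 Analysis of End-to-End Performance

Put $o=\tau^{\mathtt{md}}/\lambda$. When $m=1$, let $\mathcal Z$ be the set of points $a$ with $|a|\le1$ at which the column $o(a)$ vanishes.

**Definition 4.1.** The nominal model is of

- *type I* if $m=1$ and $\mathcal Z$ is empty;
- *type II* if $m=1$, $\mathcal Z$ is nonempty, and every $a\in\mathcal Z$ satisfies $|a|>\rho^{-1/2}$ and $o(1/a)\ne0$;
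- *type III* otherwise.

Type II requires $\rho>1$. It excludes zeros on the unit circle, since there $o(1/a)=\overline{o(a)}$. For type II, set
$$\alpha=\max_{a\in\mathcal Z}\frac{\log(1/|a|)}{\log\rho}\in(0,\tfrac12).$$

**Theorem 4.2.** *Let $s>1$ and $\rho\ge1$, and let Assumption 1 hold. For every sufficiently small $\gamma>0$, the following hold as $T\to\infty$, with constants that may also depend on $\gamma$.*

1. *For type I, $\mathcal R_T(\gamma)\asymp T^{1/(2s+1)}$ if $\rho=1$, and $\mathcal R_T(\gamma)\asymp\log^2T$ if $\rho>1$. The greedy algorithm attains these rates.*
2. *For type II, $\mathcal R_T(\gamma)\ge cT^\alpha$. For each $\beta>\alpha$ there is $\gamma_\beta>0$ such that the greedy algorithm has regret $O(T^\beta)$, uniformly on $\mathcal G_\gamma$, when $\gamma\le\gamma_\beta$.*
3. *For type III, $\mathcal R_T(\gamma)\asymp\sqrt T$. The dithered algorithm has regret $O(\sqrt T)$, uniformly on $\mathcal G_\gamma$, for all three types.*

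The upper bounds are proved in Appendix E and the lower bounds in Appendix F.

**Remark 1 (Examples).** The following cases can be read from Proposition 2.2.

- Every first order plant $b/(z-a)$ with $b\ne0$ is of type I, whether stable or not. So is every nonzero single-input plant with injective $\mathsf C$.
- Every plant with two or more inputs is of type III.
- Let $G$ be scalar and stable, with no zero on the unit circle. The characteristic of $gG$, divided by $g$, tends to $\pm G$ as $g\to0$. At low gain, type I therefore means that $G$ is minimum phase with unit delay.
- For $\rho=2$ and small $g\neq0$, the plant $g(z^{-1}+1.1z^{-2})$ is of type II. Its exponent tends to $\log1.1/\log2\approx0.14$ as $g\to0$.

**Remark 2 (A topological criterion).** Let $m=p=1$ and $\rho=1$, and suppose $\tau^{\mathtt{md}}$ does not vanish on the unit circle. By the argument principle, the minimax regret on small balls is $o(\sqrt T)$ exactly when $\tau^{\mathtt{md}}(\lambda)$ winds once around the origin.

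## 5 Closed Loop Identification Scheme

Without external excitation, a fixed linear feedback normally prevents identification of a plant of unknown order. Identity (7) removes this obstruction for types I and II.

**Theorem 5.1 (Identification without excitation).** *Let $F,F',F^\circ\in\mathcal G_\gamma$. For type I,*
$$\|R-R'\|_2\le C\|S-S'\|_2 .$$
*For type II and $\beta\in(\alpha,1)$, with $C$ and $\gamma_0$ also depending on $\beta$,*
$$\|R-R'\|_2\le C\|S-S'\|_2^{1-\beta}.$$
*In both cases, $S=S'$ implies $F=F'$.*

The finite sample guarantees below include the transients caused by switching controllers.

**Lemma 5.2.** *In every epoch of either version of Algorithm 1, for every $F\in\mathcal G_\gamma$,*
$$\mathbb E\|L\xi\|_{\mathcal I}^2\le C\big(N\,\mathbb E\|\Gamma-\Gamma^\circ\|_2^2+N\sigma^2+1\big),\qquad \mathbb E\|\hat S-S\|_2^2\le\frac{Cd}N .$$
*In the dithered version, also $\mathbb E\|P_+((\hat R-R)^*\Omega^\circ)\|_2^2\le CN^{-1/2}$.*

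## 6 Conclusion and Future Work

On small weighted coprime factor balls, the need for exploration and the minimax regret are decided by the number of inputs and the zeros of the LQG characteristic. The absence of an order bound never raises the regret above $\sqrt T$.

Open questions include the exact type II rate at a fixed radius, the range $s\le1$, and uncertainty sets of large radius. It would also be useful to know which of the faster rates survive when the noise covariances are unknown.

# Appendix

Appendix A reviews related work and Appendix B collects standard inequalities. Appendices C and D prove the results of Sections 2, 3 and 5. Appendices E and F prove Theorem 4.2.

## A Related Works

*Identification in Closed Loop:* The classical identifiability conditions are surveyed by Gustavsson et al. (1977). Identification through the dual Youla parameter is due to Hansen et al. (1989). Non-minimum phase zeros also govern the ambiguity of errors-in-variables models (Anderson, 1985), which is an open loop relative of Theorem 5.1.

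*Controller Design:* Mania et al. (2019) proved quadratic suboptimality of certainty equivalence at known order. The cost functional used here is that of Zheng et al. (2021) and Zhang et al. (2021). Lee et al. (2026) give offline lower bounds. The LQG characteristic, and its use as a coordinate on the set of plants, come from the continuous-time work of Fuhrmann and Ober (1993). Proposition 2.2 and Lemma 3.2 adapt those ideas.

*Online Control:* Self-tuning minimum variance regulators (Åström and Wittenmark, 1973) can achieve logarithmic regret for minimum phase plants (Lai and Wei, 1987). Theorem 4.2 shows that, once the input is penalized, the characteristic takes over the role of the plant in this condition.

Parameter directions that are invisible under the optimal controller, yet change it, underlie the results of Polderman (1986), Simchowitz and Foster (2020) and Ziemann and Sandberg (2022). Appendix F.2 uses the same principle. Doubling epochs with dither variance $N^{-1/2}$ are also standard in this literature.

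Liu (2026a) and Vignola et al. (2026) relate fast rates under state feedback to the absence of such directions. The closest work is Liu (2026b). For compact, affinely parameterized, partially observed families, it shows that the regret is bounded, logarithmic, or polynomial with a rational exponent. The rate $\log^2T$ and the continuum of exponents in Theorem 4.2 lie outside that classification.

## B Norm and Inequality Preliminaries

For $q\in\{1,2\}$ we have $\|XY\|_q\le\|X\|_1\|Y\|_q$, and likewise with the two norms exchanged. The Cauchy–Schwarz inequality gives $\sum_k\rho^{|k|}|X_k|\le C\|X\|_\omega$. Since $\omega_{i+j}\le2^s(\omega_i\rho^{|j|}+\rho^{|i|}\omega_j)$, it follows that $\|XY\|_\omega\le C\|X\|_\omega\|Y\|_\omega$.

Call a square $V$ *triangular* if it is causal and $V_0$ is lower triangular. Each $Y=Y^*$ equals $V+V^*$ for a unique triangular $V=\mathcal T(Y)$, and
$$\|V\|_q\le\|V+V^*\|_q,\qquad q\in\{1,2,\omega\}. \tag{8}$$

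If $Y=Y^*$ and $\|Y\|_\omega$ is small, the map $V\mapsto\mathcal T(Y-V^*V)$ is a contraction on the ball of radius $2\|Y\|_\omega$. Its fixed point gives
$$I+Y=U^*U,\qquad U\text{ triangular},\qquad\|U-I\|_\omega\le2\|Y\|_\omega. \tag{9}$$

Three probabilistic facts are used.

- **(P1)** For a standard Gaussian vector $\mathsf g$, $\operatorname{Var}(\mathsf g^\top A\mathsf g)\le2|A|^2$. If $A\succeq0$, then $\mathbb P(\mathsf g^\top A\mathsf g\le\frac12\operatorname{tr}A)\le\exp(-\operatorname{tr}A/(16\|A\|_{\rm op}))$ (Laurent and Massart, 2000, Lemma 1).
- **(P2)** For any event $\mathcal E$, $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$.
- **(P3)** Suppose laws indexed by $\{\pm1\}^d$ have divergence at most $1/8$ between neighbors. Under the uniform prior, every estimator then has expected Hamming error at least $3d/8$. This is Assouad's lemma combined with Pinsker's inequality (Tsybakov, 2009, Chapter 2).

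## C Closed Loop Maps

**Proof of Proposition 2.2.** If $E'$ belongs to a second factorization, then $E'=E(LE')$. The factor $LE'$ is unitary on the circle, causal and causally invertible, hence constant. The convention on $\Xi_0$ makes it $I$. Then $\Gamma'=\Gamma+EQ$ with $Q$ causal, and $Q=P_+(E^*\Gamma')=0$.

For the formula, put $\Psi=I+\mathsf C\mathsf Y\mathsf C^\top$ and $\mathsf A_c=\mathsf A+\mathsf B\mathsf K$. Up to an orthogonal change of $e$, (3) has the realization
$$\mathsf x_{t+1}=\mathsf A\mathsf x_t+\mathsf Bu_t+\mathsf A\mathsf Y\mathsf C^\top\Psi^{-1/2}e_t,\qquad y_t=\mathsf C\mathsf x_t+\Psi^{1/2}e_t .$$
An impulse response of $\Gamma$ is a decaying trajectory with $\mathsf x_0=0$ and $e_t=0$ for $t>0$.

Let $(\bar{\mathsf x},\bar y,\bar u)$ be a noiseless trajectory under the feedback $\mathsf K$. The Riccati identities $\mathsf X=\mathsf C^\top\mathsf C+\mathsf A^\top\mathsf X\mathsf A_c$ and $\mathsf K+\mathsf B^\top\mathsf X\mathsf A_c=0$ give
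$$(\mathsf C\mathsf x_t)^\top\bar y_t+u_t^\top\bar u_t=\mathsf x_t^\top\mathsf X\bar{\mathsf x}_t-(\mathsf A\mathsf x_t+\mathsf Bu_t)^\top\mathsf X\bar{\mathsf x}_{t+1}.$$
Summing over $t$, the inner product of the two trajectories is
$$e_0^\top\big(\Psi^{1/2}\mathsf C+\Psi^{-1/2}\mathsf C\mathsf Y\mathsf A^\top\mathsf X\mathsf A_c\big)\bar{\mathsf x}_0=e_0^\top\Psi^{-1/2}\mathsf C(I+\mathsf Y\mathsf X)\bar{\mathsf x}_0 .$$
From time $k\ge1$ on, the impulse response of $E$ is such a noiseless trajectory. Its initial state is $\mathsf A_c^{k-1}\mathsf B(I+\mathsf B^\top\mathsf X\mathsf B)^{-1/2}$, up to an orthogonal factor. The formula follows from $\tau_k=\sum_j\Gamma_j^\top E_{j+k}$. ∎

**Proof of Lemma 3.2.** Form (5) with $F^\circ=F^{\mathtt{md}}$. A Neumann series gives $\|H-I\|_\omega+\|R\|_\omega\le C\gamma$. Factor $\hat E^*\hat E=U^*U$ by (9), and set
$$E=\hat EU^{-1},\qquad\Gamma=\Gamma^{\mathtt{md}}H-EP_+(E^*\Gamma^{\mathtt{md}}H).$$
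Then $\Xi=[\Gamma\ E]$ is within $C\gamma$ of $\Xi^{\mathtt{md}}$, so it has a causal inverse within $C\gamma$ of the nominal one. Moreover $F\Xi=[I\ 0]$, $E^*E=I$ and $P_+(E^*\Gamma)=0$. The top block of $\Gamma_0$ is $\tilde M_0^{-1}$ and $E_0=E^{\mathtt{md}}_0U_0^{-1}$, so $\Xi_0$ has the required form.

Conversely, use (9) to write $(\Xi^{\mathtt{md}})^{-*}W(\tau)(\Xi^{\mathtt{md}})^{-1}=U^*U$, and set $\Xi=U\Xi^{\mathtt{md}}$. Then $\Xi^*\Xi=W(\tau)$. The first block row $F$ of $\Xi^{-1}$ satisfies $FF^*=(W(\tau)^{-1})_{11}=I$. It also satisfies the rest of (2), and $\|F-F^{\mathtt{md}}\|_\omega\le C\|\tau-\tau^{\mathtt{md}}\|_\omega$. ∎

**Proof of Proposition 3.3.** If $Z_T=\infty$, the cost is infinite as well, so assume $Z_T<\infty$. Let $\zeta=L\xi$, and set $e$ and $\zeta$ to zero outside $[0,T)$. On that interval, $\xi=\Gamma e+E\zeta$.

The variable $(\tau^*e)_t$ involves only innovations later than $t$. Hence $\mathbb E\langle\Gamma e,E\zeta\rangle=\mathbb E\langle\tau^*e,\zeta\rangle=0$. The expected energy of $\Gamma e+E\zeta$ over all time is therefore $TJ_*+Z_T$, which proves the upper bound.

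For the lower bound, $\mathbb E\|\Gamma e\|^2_{[T,\infty)}\le\sum_kk|\Gamma_k|^2\le C$. Since $LE=I$ and $L$ is causal, $\|E\zeta\|_{[0,T)}\ge c\|\zeta\|_{[0,T)}$. The expected cross term on $[0,T)$ is the negative of that on $[T,\infty)$. Thus $\mathrm{Reg}_T\ge cZ_T-C\sqrt{Z_T}-C$, which suffices. ∎

**Proof of Proposition 3.4.** Write $\Delta$ for an unprimed quantity minus its primed counterpart. We have
$$\Delta S=\Delta H+\Delta H^*+\Delta H(H-I)^*+(H'-I)\Delta H^*.$$
For small $\gamma$, (8) therefore gives
$$\|\Delta H\|_2\le2\|\Delta S\|_2. \tag{10}$$

By (6), $\Gamma=\Gamma^\circ H+\hat EQ$ with $Q=L^\circ\Gamma=L^\circ(\Gamma-\Gamma^\circ)$. Hence $\Delta\Gamma=Y+\hat E'\Delta Q$, where
$$Y=\Gamma^\circ(\Delta H+\Delta R\,Q),\qquad\|Y\|_2\le C\|\Delta S\|_2+C\gamma\|\Gamma-\Gamma^\circ\|_2 .$$

Since $F\hat E=0$, we have $\hat E=E(L\hat E)$, and so $P_+(\hat E^*\Gamma)=P_+((L\hat E)^*\tau^*)=0$. Likewise $P_+(\hat E'^*\Gamma')=0$. Using $\hat E'=\hat E-\Gamma^\circ\Delta R$,
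$$P_+(\hat E'^*\Delta\Gamma)=-P_+(\Delta R^*\Omega^\circ)-P_+\big(\Delta R^*\Gamma^{\circ*}(\Gamma-\Gamma^\circ)\big).$$
The last term has norm at most $C\gamma\|\Gamma-\Gamma^\circ\|_2$. Finally, $\Delta Q=L^\circ\Delta\Gamma$ is causal, so
$$\|\Delta\Gamma\|_2^2=\langle\Delta\Gamma,Y\rangle+\langle P_+(\hat E'^*\Delta\Gamma),\Delta Q\rangle\le\|\Delta\Gamma\|_2\big(\|Y\|_2+C\|P_+(\hat E'^*\Delta\Gamma)\|_2\big).\qquad∎$$

## D Non-asymptotic Closed Loop Identification

### D.1 Identification Without Excitation

**Proof of Theorem 5.1.** For a causal column $D$, put $\mathcal LD=Do^*+oD^*$. Take $D=\Delta R/\lambda$. By (7), $\Delta S-\mathcal LD$ is a sum of products of $D$ or $D^*$ with factors of $\omega$-norm at most $C\gamma$. It therefore suffices to bound $\mathcal L$ from below.

*Type I.* Choose a stable rational row $\ell$ with $\ell o=1$. Then
$$\ell(\mathcal LD)\ell^*=\ell D+(\ell D)^*,\qquad D=(\mathcal LD)\ell^*-o(\ell D)^*.$$
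The first identity and (8) bound the scalar $\ell D$. The second then gives $\|D\|_2\le C\|\mathcal LD\|_2$. Hence $\|D\|_2\le C\|\Delta S\|_2+C\gamma\|D\|_2$, and the claim follows.

*Type II.* Let $\kappa=\rho^\beta$ and $\|X\|_{(\kappa)}^2=\sum_k\kappa^{2|k|}|X_k|^2$. The column $o$ has no zero in $|\lambda|\le1/\kappa$. Evaluating
$$(\mathcal LD)(\lambda)=D(\lambda)o(1/\lambda)^\top+o(\lambda)D(1/\lambda)^\top$$
on $|\lambda|=\kappa$ gives, for every causal $D$ of finite norm,
$$\|D\|_{(\kappa)}\le C\|\mathcal LD\|_{(\kappa)}+C\|D\|_2. \tag{11}$$

Suppose $\mathcal LD=0$. Then $D=of$ for a scalar $f$ meromorphic in $|\lambda|<\kappa$, and $f(1/\lambda)=-f(\lambda)$ near the unit circle. This relation extends $f$ to the Riemann sphere.

If $f$ has a pole, it has one at some $a$ with $|a|\le1$, and then $a\in\mathcal Z$. The point $1/a$ is also a pole and lies in $|\lambda|<\kappa$. This forces $o(1/a)=0$, which type II excludes. So $f$ is constant, and the relation makes it zero.

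Thus $\mathcal L$ is injective. The unit ball of $\|\cdot\|_{(\kappa)}$ is compact in $\|\cdot\|_2$. By (11), a sequence of unit vectors with $\mathcal LD\to0$ would have a subsequence converging to a unit vector in the kernel. Hence $\|D\|_{(\kappa)}\le C\|\mathcal LD\|_{(\kappa)}$.

The remainder is absorbed using $\|XY\|_{(\kappa)}\le C\|X\|_\omega\|Y\|_{(\kappa)}$. Hölder's inequality then gives
$$\|D\|_2\le C\|\Delta S\|_{(\kappa)}\le C\|\Delta S\|_2^{1-\beta}\|\Delta S\|_{(\rho)}^\beta\le C\|\Delta S\|_2^{1-\beta}.$$

The last assertion of the theorem follows from (10) and (6). ∎

### D.2 Probabilistic Guarantees

**Proof of Lemma 5.2.** *Moments.* In each epoch, $\zeta=L\xi=r+(L-L^\circ)\xi$. Whichever model was selected,
$$|\zeta_t|\le|r_t|+C\gamma\Big(\sum_{i\ge0}\omega_i^{-2}|\xi_{t-i}|^2\Big)^{1/2}.$$
Let $\mu_n=\max_{t\le n}(\mathbb E|\xi_t|^4)^{1/4}$. It is finite because the closed loop recursion has uniformly bounded coefficients. Minkowski's inequality and $\xi=\Gamma e+E\zeta$ give $\mu_n\le C+C\gamma\mu_n$. Hence $\mu_n\le C$.

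*Transients.* Let the epoch start at $t_0$. Superscripts $-$ and $+$ denote restriction to $t<t_0$ and $t\ge t_0$. Put
$$\chi=\sum_{k\ge0}\sum_{i\ge1}\omega_{k+i}^{-2}|\xi_{t_0-i}|^2 .$$
The weights are summable because $s>1$, so $\mathbb E\chi^2\le C$. By the Cauchy–Schwarz inequality, $\|X\xi^-\|^2_{[t_0,\infty)}\le\|X\|_\omega^2\chi$ for every causal $X$.

With $A=[F;L^\circ]$, identity (6) gives, up to the end of the epoch,
$$\xi=\Gamma^\circ He^++\hat Er^++\xi^{\rm p},\qquad\xi^{\rm p}=\xi^--A^{-1}(A\xi^-)^+ .$$
The signal $\xi^{\rm p}$ is determined before $t_0$, and $\|L\xi^{\rm p}\|^2_{\mathcal I}+\|F^\circ\xi^{\rm p}\|^2_{\mathcal I}\le C\chi$. Since $L\Gamma^\circ=L(\Gamma^\circ-\Gamma)$, the first claim follows.

*The spectrum.* Condition on the history before $t_0$. Write $x=x^{\rm f}+x^{\rm p}$, with $x^{\rm f}=He^++Rr^+$ and $x^{\rm p}=F^\circ\xi^{\rm p}$. Let $J=[H\ \ \sigma R]$. For $k\ge0$, the part of $\hat S_k$ quadratic in $x^{\rm f}$ has mean
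$$\sum_{i\ge0}\Big(1-\frac{k+i}N\Big)_+J_{k+i}J_i^\top .$$
This is within $C/N+C\sigma^2$ of $S_k$. By (P1), the variance of that part is at most $C/N$.

The mixed terms have second moment at most $C\chi/N^2$. The term quadratic in $x^{\rm p}$ is at most $C\chi/N$. Since $\sigma^4\le1/N$, we obtain $\mathbb E|\hat S_k-S_k|^2\le C/N$. Negative lags follow by transposition. The lags $|k|>d$ contribute at most $C\omega_d^{-2}\le Cd/N$, which proves the second claim.

*The Hankel term.* Let $R^{(d)}$ be the truncation of $R$ to lags at most $d$. Then $\|R-R^{(d)}\|_2^2\le Cd/N\le CN^{-1/2}$. Let $\psi=\sum_{k=1}^d\psi_k\lambda^k$ be determined before $t_0$. We have
$$\langle\hat R,\psi\rangle=(\sigma^2N)^{-1}\langle x,\psi r^+\rangle_{\mathcal I}.$$

On $\mathcal I$, convolution by $J$ has bounded operator norm, and convolution by $\psi$ has squared Frobenius norm at most $N\|\psi\|_2^2$. By (P1), the contribution of $x^{\rm f}$ has variance at most $C\|\psi\|_2^2/(\sigma^2N)$. Its mean $\sum_k(1-k/N)\langle R_k,\psi_k\rangle$ is within $C\|\psi\|_2/N$ of $\langle R^{(d)},\psi\rangle$.

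The contribution of $x^{\rm p}$ has second moment at most $C\chi d\|\psi\|_2^2/(\sigma^2N^2)$, and $d\le N$. Thus, conditionally,
$$\mathbb E\langle\hat R-R^{(d)},\psi\rangle^2\le C(1+\chi)N^{-1/2}\|\psi\|_2^2 .$$

Each entry of the coefficient of index $n\ge0$ in $(\hat R-R^{(d)})^*\Omega^\circ$ is such a functional, with $\|\psi\|_2^2\le\sum_{k>n}|\Omega_k^\circ|^2$. Summing over $n$ gives $\sum_{k\ge1}k|\Omega_k^\circ|^2\le C$, and the third claim follows. ∎

## E Regret Upper Bounds

Let $a_N=\mathbb E\|\Gamma-\Gamma^\circ\|_2^2$ in the epoch of length $N$. The true plant is feasible in Step 3. By the triangle inequality, the distance from the new model to the true plant, measured by the terms of that objective, is at most twice the estimation error plus $1/N$.

Apply Proposition 3.4 and Lemma 5.2. In the greedy case, use Theorem 5.1 to bound the Hankel term, together with Jensen's inequality for type II. For small $\gamma$ this gives
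$$a_{2N}\le C\epsilon_N+\tfrac14a_N,\qquad
\epsilon_N=\begin{cases}d(N)/N&\text{greedy, type I},\\ (d(N)/N)^{1-\beta}&\text{greedy, type II},\\ N^{-1/2}&\text{dithered}.\end{cases}$$
Since $\epsilon_N\le2\epsilon_{2N}$, induction gives $a_N\le C\epsilon_N$. By Proposition 3.3 and Lemma 5.2,
$$\mathrm{Reg}_T\le C\sum_{N=2^j\le T}N\epsilon_N .$$

For type I the sum has order $T^{1/(2s+1)}$ or $\log^2T$. With dither it has order $\sqrt T$. For type II it is $O(T^\beta\log T)$, and using a slightly smaller $\beta$ removes the logarithm. ∎

## F Regret Lower Bounds

By Proposition 3.3 it suffices to bound $\sup_FZ_T(F)$ from below for an arbitrary policy. In F.2 and F.3, $T$ is large and the final constants may depend on $\gamma$.

### F.1 Comparison of Two Plants

**Lemma F.1.** *For $F,F'\in\mathcal G_\gamma$, the laws of $\xi$ on $[0,n)$ satisfy*
$$\mathrm{KL}(\mathbb P_{F'}\|\mathbb P_F)\le C\big(n\|F\Gamma'-I\|_2^2+\|F-F'\|_1^2Z_n(F')\big).$$

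**Proof.** Under $F'$ we have $F\xi=e+D$, where $D=(F\Gamma'-I)e+(F-F')E'\zeta'$. Put $X=(F\Gamma'-I)_0$, a small lower triangular matrix. Since $(FE')_0=0$, we have $\mathbb E\,e_t^\top D_t=\operatorname{tr}X$.

The policy contributes equally to both likelihoods. The conditional Gaussian laws of $y_t$ contribute
$$\tfrac12\mathbb E|D_t|^2+\operatorname{tr}X-\log\det(I+X)\le\tfrac12\mathbb E|D_t|^2+|X|^2 .$$
Summing over $t<n$ proves the lemma. ∎

**Lemma F.2.** *For $F,F'\in\mathcal G_\gamma$, put $\delta=\tau'-\tau$, $W=W(\tau)$, and*
$$V=\Xi^{-1}\Xi'-I=\begin{bmatrix}F\Gamma'-I&FE'\\L\Gamma'&LE'-I\end{bmatrix},\qquad\dot W(\delta)=\begin{bmatrix}\delta\tau^*+\tau\delta^*&\delta\\ \delta^*&0\end{bmatrix}.$$
*For $q\in\{1,2\}$ we have $\|V\|_q+\|F-F'\|_q\le C\|\delta\|_q$. For every triangular $U$,*
$$\|V-U\|_q\le C\|WU+U^*W-\dot W(\delta)\|_q+C\|\delta\|_1\|\delta\|_q .$$

**Proof.** For triangular $Y$, applying (8) to $\Xi Y\Xi^{-1}$ gives $\|Y\|_q\le C\|WY+Y^*W\|_q$. By (4),
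$$WV+V^*W=W(\tau')-W-V^*WV .$$
Take $Y=V$ and absorb the quadratic term using $\|V\|_1\le C\gamma$. This bounds $V$, and hence $\Xi^{-1}-\Xi'^{-1}=V\Xi'^{-1}$. Taking $Y=V-U$ gives the second claim. ∎

### F.2 Types II and III

Put $\theta=\alpha$ for type II and $\theta=1/2$ for type III.

**Lemma F.3.** *There are strictly causal rational $\tau$ and $b$, with no poles in $|\lambda|\le\rho^\theta$ and with $\|\tau-\tau^{\mathtt{md}}\|_\omega$ arbitrarily small, such that*
$$b\tau^*+\tau b^*=0,\qquad g:=P_+(b^*\tau\tau^*)\ne0 .$$

**Proof.** Let $v_i$ denote the standard basis vectors.

*Several inputs.* Take
$$\tau=\tau^{\mathtt{md}}+\eta(\lambda+\lambda^2)v_1v_1^\top,\qquad b=\tau(v_1v_2^\top-v_2v_1^\top).$$
The first identity follows from skew symmetry. The constant coefficient of $\tau\tau^*b$ is a cubic polynomial in $\eta$ with leading coefficient $v_1v_2^\top$. Hence $g\ne0$ for all small $\eta\ne0$.

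*One input.* There is $a\in\mathcal Z$ such that either $|a|\le\rho^{-\theta}$, or $|a|>\rho^{-\theta}$ and $o(1/a)=0$. In each case we construct a real polynomial $q$ and a nonzero causal $f$ with $fq^*+qf^*=0$.

In the first case write $o=q\tilde o$, where $q$ is monic with the distinct points of $\{a,\bar a\}$ as simple roots. Keep $\tilde o$ fixed and multiply the roots of $q$ by a number slightly below $1$. Then $f=(\lambda-\lambda^{-1})/q^*$ is causal and has no poles in $|\lambda|\le\rho^\theta$.

In the second case write $o=q\tilde o$, where the simple roots of $q$ are the distinct points of $\{a,\bar a,1/a,1/\bar a\}$. Then $q=\pm\lambda^nq^*$ with $n=\deg q$, and we take $f=1\mp\lambda^n$.

In both cases set
$$o_\eta=\tilde o+\eta(1+\lambda^K)v_1,\qquad\tau=\lambda qo_\eta,\qquad b=\lambda fo_\eta .$$
Then $b\tau^*+\tau b^*=(fq^*+qf^*)o_\eta o_\eta^*=0$. The coefficient of $\eta^3$ in $\tau\tau^*b$ is
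$$\lambda qq^*f\,(1+\lambda^K)(2+\lambda^K+\lambda^{-K})v_1 .$$
For large $K$ its lowest power of $\lambda$ is negative. Hence $g\ne0$ for all small $\eta\ne0$. ∎

**Proof of the lower bound $cT^\theta$.** Choose $\tau$ within half of the radius allowed by Lemma 3.2, and let $F$ be its plant. Define
$$h=-\mathcal T(\tau^*b+b^*\tau),\qquad U=\begin{bmatrix}0&b\\-g&h\end{bmatrix},\qquad\delta=b+\tau h+\tau\tau^*b-g^* .$$
The matrix $U$ is triangular. The function $\delta$ is strictly causal, since $g^*$ is the part of $\tau\tau^*b$ with nonpositive indices.

We have $WU+U^*W=\dot W(\delta)$. The $(1,2)$ and $(2,2)$ blocks agree by the definitions of $\delta$ and $h$. For the $(1,1)$ block,
$$\delta\tau^*+\tau\delta^*=(b\tau^*+\tau b^*)+\tau(\tau^*b+b^*\tau+h+h^*)\tau^*-g^*\tau^*-\tau g=-g^*\tau^*-\tau g .$$

*The second plant.* Choose $\kappa>\rho^\theta$ such that $\tau$ and $b$ have no poles in $|\lambda|\le\kappa$. Then $\sum_k\kappa^k|\delta_k|<\infty$. Put
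$$\varepsilon=T^{(\theta-1)/2},\qquad n=\Big\lceil\frac{\theta\log T}{2\log\kappa}\Big\rceil,$$
and let $\delta^{(n)}$ be the truncation of $\delta$ to lags at most $n$. Since $\kappa^{-n}\le T^{-\theta/2}$ and $\theta\log\rho<\log\kappa$,
$$\varepsilon\|\delta-\delta^{(n)}\|_1\le CT^{-1/2},\qquad\varepsilon\|\delta^{(n)}\|_\omega\le Cn^s\max\{\varepsilon,T^{-1/2}\rho^n\}\to0 .$$
So $\tau'=\tau+\varepsilon\delta^{(n)}$ is the characteristic of a plant $F'\in\mathcal G_\gamma$. As $\varepsilon^2\le T^{-1/2}$, Lemma F.2 applied with $\varepsilon U$ gives
$$\|F\Gamma'-I\|_1+\|L\Gamma'+\varepsilon g\|_1\le CT^{-1/2},\qquad\|F-F'\|_1\le C\varepsilon .$$

*Change of measure.* Fix a small constant $c_0$. If $Z_T(F')>c_0T^\theta$ there is nothing to prove, so suppose otherwise. Under $F'$,
$$L\xi=-\varepsilon ge+(L\Gamma'+\varepsilon g)e+LE'\zeta' .$$
On $[0,T)$, the energy of the first term divided by $T^\theta$ tends to $\|g\|_2^2$ in probability, by (P1). The other two terms have expected energies at most $C$ and $Cc_0T^\theta$. For small $c_0$, Markov's inequality shows that the event
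$$\mathcal E=\big\{\|L\xi\|^2_{[0,T)}\ge\tfrac14\|g\|_2^2T^\theta\big\}$$
has $\mathbb P_{F'}(\mathcal E)\ge1/2$.

Lemma F.1 gives $\mathrm{KL}(\mathbb P_{F'}\|\mathbb P_F)\le C(1+T^{2\theta-1})\le C$. By (P2), $\mathbb P_F(\mathcal E)\ge c$. Hence $Z_T(F)\ge cT^\theta$. ∎

### F.3 Type I

Let $\mathfrak r_T$ be $T^{1/(2s+1)}$ if $\rho=1$, and $\log^2T$ if $\rho>1$. We may assume $Z_T(F)\le\mathfrak r_T$ on all of $\mathcal G_\gamma$.

*Step 1: plants with separated controllers.* Let $\bar\tau$ be a Taylor polynomial of $\tau^{\mathtt{md}}$ with $\|\bar\tau-\tau^{\mathtt{md}}\|_\omega\le\eta$. For small $\eta$, $|\bar\tau|\ge c$ on the unit circle, with $c$ independent of $\eta$. Consider the characteristics
$$\tau_\phi=\bar\tau(1+\phi),$$
where $\phi$ is scalar, supported on lags above $2\deg\bar\tau$, and $\|\phi\|_\omega\le\eta$. For small $\eta$ their plants lie in $\mathcal G_\gamma$.

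For two such functions, put $\delta=\bar\tau(\phi'-\phi)$ and
$$U=\begin{bmatrix}I\\-\bar\tau^*\end{bmatrix}\delta\,[\bar\tau^*\ \ I].$$
This $U$ is strictly causal. Since $W(\bar\tau)[I;-\bar\tau^*]=[I;0]$, it solves $WU+U^*W=\dot W(\delta)$ at $\tau=\bar\tau$. At $\tau=\tau_\phi$ the error in this equation is at most $C\eta\|\delta\|_2$. Lemma F.2 therefore gives $\|V-U\|_2\le C\eta\|\delta\|_2$.

The $(2,1)$ block of $U$ has modulus $|\bar\tau|^3|\phi'-\phi|$ on the circle. Fixing $\eta$ small, we obtain
$$\|L_\phi\Gamma_{\phi'}\|_2\ge c\|\phi-\phi'\|_2,\qquad\|L_\phi\Gamma_{\phi'}\|_1+\|L_\phi E_{\phi'}-I\|_1\le C\|\phi-\phi'\|_1. \tag{12}$$

*Step 2: one time block.* Let $\mathcal I=[N,2N)$ with $2N\le T$. Suppose $d^2=o(N)$ and $d\,\mathfrak r_T=o(N)$. Consider a cube of $2^d$ admissible functions $\phi$, obtained from a center by adding $\pm\varepsilon$ to $d$ coefficients. Here $\frac12c_1\le\varepsilon\sqrt N\le c_1$, with $c_1$ a small constant. We claim that under the uniform prior on the cube,
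$$\mathbb E\|\zeta\|_{\mathcal I}^2\ge cd,\qquad\zeta=L_\phi\xi. \tag{13}$$

Let $\hat\phi$ minimize $\|L_{\phi'}\xi\|_{\mathcal I}$ over the cube. By Lemmas F.1 and F.2, neighbors have divergence at most $C\varepsilon^2(N+\mathfrak r_T)\le1/8$. By (P3), with probability at least $1/8$, $\hat\phi$ differs from $\phi$ in at least $d/4$ coordinates.

Fix $\phi'\ne\phi$ and put $g=L_{\phi'}\Gamma_\phi$. By (12), $\|g\|_1^2\le Cd\|g\|_2^2$ and $\|g\|_2^2\ge c/N$. The Gaussian quadratic form $\|ge\|_{\mathcal I}^2$ has mean at least
$$N(\|g\|_2^2-C\omega_N^{-2})\ge\tfrac12N\|g\|_2^2,$$
and its matrix has operator norm at most $\|g\|_1^2$. By (P1), it exceeds $N\|g\|_2^2/4$ for all $\phi'\ne\phi$ simultaneously, except with probability at most $2^de^{-cN/d}=o(1)$. Combining the two events gives $\mathbb E\|L_{\hat\phi}\Gamma_\phi e\|_{\mathcal I}^2\ge cd$.

On the other hand,
$$L_{\hat\phi}\Gamma_\phi e=L_{\hat\phi}\xi-\zeta-(L_{\hat\phi}E_\phi-I)\zeta,$$
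and $\|L_{\hat\phi}\xi\|_{\mathcal I}\le\|\zeta\|_{\mathcal I}$ by the choice of $\hat\phi$. Using (12),
$$cd\le C\,\mathbb E\|\zeta\|_{\mathcal I}^2+Cd^2\varepsilon^2\mathfrak r_T .$$
The last term is $o(d)$, which proves (13).

*Step 3: choice of prior.* If $\rho=1$, take $N=\lfloor T/2\rfloor$, $d=d(N)$, and the cube centered at zero on the lags $[d,2d)$. Its members satisfy $\|\phi\|_\omega^2\le d\omega_{2d}^2\varepsilon^2\le Cc_1^2$, so they are admissible for small $c_1$. Then (13) gives $\sup_FZ_T(F)\ge cT^{1/(2s+1)}$.

If $\rho>1$, for $k>2\deg\bar\tau$ let $A_k$ be the largest integer power of $2$ not exceeding $\eta/(2k\omega_k)$. Draw
$$\phi_k=A_k\sum_{i\ge1}2^{-i}\varsigma_{k,i},$$
with independent uniform signs $\varsigma_{k,i}$. Every draw is admissible.

For each dyadic $N\in[\sqrt T,T/2]$, put $d=\lfloor\log N/(8\log\rho)\rfloor$. Let $\varepsilon$ be a power of $2$ in the range of Step 2. For $k\in[d,2d)$ we have $A_k\ge N^{-1/3}\ge2\varepsilon$, so exactly one sign in $\phi_k$ has weight $\varepsilon$.

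Conditioning on all signs except these $d$ leaves a uniform cube. Hence (13) holds for every such $N$ under one common prior. The blocks $[N,2N)$ are disjoint, and there are at least $c\log T$ of them. Each contributes at least $c\log T$, so $\sup_FZ_T(F)\ge c\log^2T$. This completes the proof of Theorem 4.2. ∎
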